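\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\res}{\mathbin{\llcorner}}
\newcommand{\mean}[2]{\langle #1\rangle_{#2}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1} \textit{(#2).}}

\begin{document}

\title[A short proof of dimension reduction]{A short proof of the dimension reduction theorem for structured deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Carita, Matias, Morandotti, and Owen found an integral representation for the membrane limit of a bulk and interfacial energy on $SBV$ with a prescribed director field. We give a short proof of their theorem from textbook facts about $BV$ functions. The relaxed interfacial density is the restriction of a convex function of matrices, and that function also bounds the increments of the relaxed bulk density. Jumps can therefore be handled by mollification and convexity. The proof needs no subsequence of thicknesses and covers all limits in $BV$. It also gives the representations of the two doubly relaxed energies.
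\end{abstract}

\keywords{Dimension reduction, structured deformations, relaxation, integral representation}
\subjclass[2020]{49J45, 74K15, 74A60}
\maketitle
\tableofcontents

\section{Introduction}

A thin body that can slip and open at small scales calls for two limit procedures. Dimension reduction \cite{LDR} replaces the body by a membrane, which may carry a director field \cite{BFM03}; see \cite{BF,Bab,BZZ} for energies with cracks or with linear growth. Relaxation to structured deformations \cite{DPO,CF} assigns an energy to the small slips and openings.

Carita, Matias, Morandotti, and Owen \cite{CMMO} composed the two procedures. Their \emph{left-hand path} reduces the dimension first, and their \emph{right-hand path} reduces it last. Both rest on one dimension reduction theorem in $SBV$, namely \cite[Theorem 3.1]{CMMO}. Our purpose is to give a simpler proof of that theorem.

The only earlier proof known to us is the original one. It shows that, along a subsequence, the localized limit energy is a measure, and then carries out four blow-up estimates. It draws on Alberti's theorem \cite{Al}, on a reduction to polygonal jump sets from \cite{AMT}, and on several results of \cite{CF}. Recent representation theorems for structured deformations \cite{BMZ,DF,DZ} treat more general energies by the global method of \cite{BFM98}, which again requires the measure property and a blow-up at jump points. Of all these steps we keep one, the differentiation of a measure at Lebesgue-almost every point.

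\subsection{Statement of the problem and results}

Let $\omega\subset\R^2$ be any bounded open set, $I:=(-\frac12,\frac12)$, and $\Omega:=\omega\times I$. All deformations take values in $\R^3$. We drop the initial subscript $3d$ from the notation of \cite{CMMO}. The densities $W\colon\R^{3\times3}\to[0,\infty)$ and $h\colon\R^3\times\mathbb S^2\to[0,\infty)$ are continuous and satisfy, for some $p>1$ and $c>0$,
\begin{itemize}
\item[$(H_1)$] $W(X)\ge c^{-1}|X|^p$ and $|W(X)-W(Y)|\le c|X-Y|(1+|X|^{p-1}+|Y|^{p-1})$;
\item[$(H_2)$] $c^{-1}|\lambda|\le h(\lambda,\nu)\le c|\lambda|$;
\item[$(H_3)$] $h(t\lambda,\nu)=t\,h(\lambda,\nu)$ for $t>0$;
\item[$(H_4)$] $h(\lambda_1+\lambda_2,\nu)\le h(\lambda_1,\nu)+h(\lambda_2,\nu)$.
\end{itemize}
As usual, surface densities are unchanged under $(\lambda,\nu)\mapsto(-\lambda,-\nu)$; otherwise the surface energy is not well defined.

For $U\in SBV(\Omega)$ with $\nu(U)\cdot e_3=0$, the rescaled energy of a film of thickness $\eps$ is
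\[
F_\eps(U):=\int_\Omega W\Big(\nabla_\alpha U\,\Big|\,\frac{\nabla_3U}{\eps}\Big)\de x+\int_{S(U)}h([U],\nu(U))\de\cH^2,
\]
where $\nabla_\alpha$ is the gradient in $x_\alpha=(x_1,x_2)$. Given $\eps_n\to0^+$, let $\cF_{2d}(u,d)$ be the infimum of $\liminf_nF_{\eps_n}(U_n)$ over all $U_n\in SBV(\Omega)$ with
\begin{equation}\label{adm}
U_n\to u\text{ in }L^1(\Omega),\qquad \int_I\frac{\nabla_3U_n}{\eps_n}\de x_3\wto d\text{ in }L^p(\omega),\qquad \nu(U_n)\cdot e_3=0 .
\end{equation}

The limit is described by a planar energy. Put $\psi(\lambda,\eta):=h(\lambda,(\eta,0))$ for $\eta\in\mathbb S^1$, and
\[
\Psi(v;V):=\int_{V\cap S(v)}\psi([v],\nu(v))\de\cH^1,\qquad E(v,z;V):=\int_VW(\nabla v\,|\,z)\de x+\Psi(v;V).
\]
Let $Q:=I^2$, and let $Q_\eta$ be the centered unit square with two sides orthogonal to $\eta$. Let $\gamma_{\lambda,\eta}(x)$ equal $\lambda$ if $x\cdot\eta\ge0$ and $0$ otherwise. With boundary values understood as traces, define
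\begin{align}
W_{2d}(A,d)&:=\inf\Big\{E(v,z;Q): v\in SBV(Q),\ v|_{\partial Q}=Ax,\ z\in L^p(Q),\ \textstyle\int_Qz=d\Big\},\label{Wcell}\\
h_{2d}(\lambda,\eta)&:=\inf\big\{\Psi(v;Q_\eta): v\in SBV(Q_\eta),\ v|_{\partial Q_\eta}=\gamma_{\lambda,\eta},\ \nabla v=0\big\}.\label{hcell}
\end{align}

\begin{theorem}[{\cite[Theorem 3.1]{CMMO}}]\label{main}
Assume $(H_1)$--$(H_4)$. For every sequence $\eps_n\to0^+$, every $u\in SBV(\omega)$, and every $d\in L^p(\omega;\R^3)$,
\[
\cF_{2d}(u,d)=\int_\omega W_{2d}(\nabla u,d)\de x+\int_{S(u)}h_{2d}([u],\nu(u))\de\cH^1 .
\]
\end{theorem}

In \cite{CMMO} this is stated along a subsequence of $\{\eps_n\}$. Our proof is built on the convex function
\begin{equation}\label{Phi}
\Phi(M):=\inf\Big\{\sum_{j=1}^m\psi(\lambda_j,\eta_j): m\in\mathbb N,\ \sum_{j=1}^m\lambda_j\otimes\eta_j=M\Big\},\qquad M\in\R^{3\times2}.
\end{equation}
One staircase construction shows that
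\[
h_{2d}(\lambda,\eta)=\Phi(\lambda\otimes\eta)\qquad\text{and}\qquad W_{2d}(A+M,d)\le W_{2d}(A,d)+\Phi(M).
\]
By the first relation, the surface lower bound is a limit of linear inequalities. By the second, smoothing out a jump costs no energy, so no recovery sequence has to be built along $S(u)$. The bulk lower bound is the definition \eqref{Wcell} applied on each horizontal slice.

\begin{remark}[Origin of the ingredients]
The envelope $\Phi$ and the first relation are due to \v Silhav\'y \cite{S}, who studied purely interfacial energies. That $1$-homogeneous jump energies force linear growth of the relaxed bulk density goes back to Braides and Coscia \cite{BC}. Paying for a wrong boundary value with a jump is a device of \cite{BFM98}. Convexity in the director is familiar from \cite{BFM03}, and differentiation of the limiting energy measure comes from \cite{FM}. For bulk densities of linear growth, Kr\"omer, Kru\v z\'ik, Morandotti, and Zappale \cite{KKMZ} use mollification to reduce an upper bound to Sobolev maps, for which they invoke \cite{CF}. Our contribution is to combine these ideas into a direct proof. No result of those papers is assumed.
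\end{remark}

Section \ref{sec:prel} contains the preliminaries, and Section \ref{sec:DR} proves Theorem \ref{main}. The rest is not needed for that proof. Sections \ref{sec:SD} and \ref{sec:right} obtain the other three representation formulas on the two paths, and Section \ref{sec:comp} compares the paths.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We write $|V|$ for the Lebesgue measure of $V$, $\mean{z}{V}$ for the mean of $z$ on $V$, and $\mu^s$ for the Lebesgue-singular part of a measure $\mu$. A \emph{square} is a set $x_0+rQ$. The constant $C$ may change from line to line.

By \eqref{Phi}, $(H_2)$, and $(H_3)$, the function $\Phi$ is subadditive and positively $1$-homogeneous, and
\[
c^{-1}|M|\le\Phi(M)\le C|M|,\qquad \Phi(\lambda\otimes\eta)\le\psi(\lambda,\eta).
\]
Hence $\Phi$ is the supremum of countably many linear forms. For a matrix-valued measure $\sigma$ we put $\Phi(\sigma):=\Phi(\mathrm d\sigma/\mathrm d|\sigma|)\,|\sigma|$.

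\subsection{$BV$ functions}

We use the following standard facts about $BV$ functions of $N$ variables \cite[Chapters 2 and 3]{AFP}.
\begin{itemize}
\item $Dv=\nabla v\,\cL^N+D^sv$ and $D^sv=[v]\otimes\nu(v)\,\cH^{N-1}\res S(v)+D^cv$. The set $S(v)$ is countably rectifiable, $D^cv$ vanishes on sets of $\sigma$-finite $\cH^{N-1}$ measure, and $SBV$ is defined by $D^cv=0$.
\item Two jump sets have the same normal, up to sign, $\cH^{N-1}$-a.e.\ on their intersection. So $(H_4)$ gives $\Psi(v+w;\cdot)\le\Psi(v;\cdot)+\Psi(w;\cdot)$.
\item On a rectangle $R$ with outer normal $\nu_R$, the function $v$ has a trace and $Dv(R)=\int_{\partial R}v\otimes\nu_R\de\cH^{N-1}$. Gluing $SBV$ functions along $\partial R$ gives an $SBV$ function whose jump there is the difference of the traces. For a.e.\ $r$, the trace of $v$ on $\partial(x_0+rI^N)$ is its restriction.
\item For a.e.\ $x_0$, the affine map $a(x):=v(x_0)+\nabla v(x_0)(x-x_0)$ satisfies
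\begin{equation}\label{CZ}
\int_{x_0+\rho I^N}|v-a|\de x=o(\rho^{N+1})\qquad\text{as }\rho\to0 .
\end{equation}
\end{itemize}

\begin{lemma}[Slicing]\label{slice}
Let $U\in SBV(\Omega)$ with $\nu(U)\cdot e_3=0$. For a.e.\ $t\in I$, the slice $U^t:=U(\cdot,t)$ is in $SBV(\omega)$ and $\nabla U^t=\nabla_\alpha U(\cdot,t)$. For every Borel set $V\subset\omega$,
\[
\int_{(V\times I)\cap S(U)}h([U],\nu(U))\de\cH^2=\int_I\Psi(U^t;V)\de t .
\]
\end{lemma}

\begin{proof}
Let $S_t:=\{x_\alpha:(x_\alpha,t)\in S(U)\}$. The tangential gradient of $x_3$ on $S(U)$ has length one. So the coarea formula for rectifiable sets \cite[Theorem 2.93]{AFP} reads
\[
\int_{S(U)}g\de\cH^2=\int_I\int_{S_t}g(\cdot,t)\de\cH^1\de t\qquad\text{for Borel }g\ge0 .
\]
Test $D_\alpha U$ with $\phi(x_\alpha)\chi(x_3)$, where $\chi\in C_c^\infty(I)$ and $\phi$ ranges over a countable $C^1$-dense subset of $C_c^1(\omega)$. For a.e.\ $t$ this gives
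\[
DU^t=\nabla_\alpha U(\cdot,t)\,\cL^2+\big([U]\otimes\nu_\alpha(U)\big)(\cdot,t)\,\cH^1\res S_t ,
\]
where both terms are finite measures. The last one is carried by a set of $\sigma$-finite length, so it is the jump part of $DU^t$. Since $\psi(\lambda,\eta)$ depends only on $\lambda\otimes\eta$, the coarea formula gives the stated identity.
\end{proof}

The next lemma is the usual Meyers--Serrin construction.

\begin{lemma}[Smoothing]\label{smooth}
For $u\in BV(\omega)$ and $\delta>0$ there is $w\in C^\infty(\omega)$ with
\[
\|w-u\|_{L^1}\le\delta,\qquad \int_\omega\Phi(\nabla w-\nabla u)\de x\le\Phi(D^su)(\omega)+C\delta .
\]
\end{lemma}

\begin{proof}
Take a locally finite partition of unity $\{\phi_i\}_{i\ge1}\subset C_c^\infty(\omega)$ and set $w:=\sum_i\varrho_i*(\phi_iu)$. Choose the mollifiers $\varrho_i$ so narrow that the supports of $\varrho_i*\phi_i$ form a locally finite family in $\omega$, and that convolution with $\varrho_i$ moves each of $\phi_iu$ and $\phi_i\nabla u+u\otimes\nabla\phi_i$ by at most $2^{-i}\delta$ in $L^1$. These two families sum to $u$ and $\nabla u$. Hence $\|w-u\|_{L^1}\le\delta$ and
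\[
\nabla w-\nabla u=\sum_i\varrho_i*(\phi_iD^su)+e,\qquad\|e\|_{L^1}\le\delta .
\]
By Jensen's inequality, $\int\Phi(\varrho_i*(\phi_iD^su))\de x\le\int\phi_i\de\Phi(D^su)$. Sum over $i$ and use the subadditivity of $\Phi$.
\end{proof}

\section{The left-hand path}

\subsection{Dimension reduction}\label{sec:DR}

Let $(v,z)$ be a competitor for $W_{2d}(A,d)$ and put $\varphi(y):=v(y)-Ay$. Given a square $P=x_0+rQ$ and an affine map $a$ with gradient $A$, the \emph{copy} of $(v,z)$ on $P$ is the pair
\[
x\mapsto\big(a(x)+r\varphi(y),\,z(y)\big),\qquad y=(x-x_0)/r .
\]
It has trace $a$, mean director $d$, and, by $(H_3)$, energy $|P|\,E(v,z;Q)$. Every pair in $SBV(P)\times L^p(P)$ with this trace and mean is a copy of a competitor. Copies with the same $a$ on adjacent squares fit together without new jumps.

\begin{proposition}\label{dens}
The densities \eqref{Wcell} and \eqref{hcell} have the following properties.
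\begin{itemize}
\item[(i)] $W_{2d}(A,\cdot)$ is finite and convex.
\item[(ii)] If $P$ is a square, $v\in SBV(P)$, $z\in L^p(P)$, and $a$ is affine with gradient $A$, then
\[
|P|\,W_{2d}(A,\mean{z}{P})\le E(v,z;P)+c\int_{\partial P}|v-a|\de\cH^1 .
\]
\item[(iii)] $W_{2d}(A+M,d)\le W_{2d}(A,d)+\Phi(M)$.
\item[(iv)] $h_{2d}(\lambda,\eta)=\Phi(\lambda\otimes\eta)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Cut $Q$ into four equal squares. Put copies of a competitor for $(A,d_1)$ on two of them and copies of a competitor for $(A,d_2)$ on the other two. This shows that $W_{2d}(A,\cdot)$ is midpoint convex. Since $0\le W_{2d}(A,d)\le W(A|d)$, it is locally bounded, hence convex and continuous.

(ii) Extend $v$ by $a$, and $z$ by any constant, to a larger concentric square. The new pair is a copy of a competitor, and its jump on $\partial P$ costs at most $c\int_{\partial P}|v-a|$. Shrink the larger square to $P$ and use the continuity from (i).

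(iii) Let $M=\sum_j\lambda_j\otimes\eta_j$ and $\kappa:=\sum_j\psi(\lambda_j,\eta_j)$. The staircases
\[
s_n(x):=\frac1n\sum_j\lfloor n\,x\cdot\eta_j\rfloor\,\lambda_j
\]
converge uniformly to $Mx$, and $\nabla s_n=0$. The $j$-th term jumps by $\lambda_j/n$ across parallel lines at distance $1/n$, whose total length in a rectangle $R$ is $n|R|+o(n)$. By the subadditivity of $\Psi$,
\begin{equation}\label{stair}
\limsup_n\Psi(s_n;R)\le\kappa|R| .
\end{equation}
Given a competitor $(v,z)$ for $(A,d)$, apply (ii) on $Q$ to $(v+s_n,z)$ with $a(x)=(A+M)x$. In the limit, $W_{2d}(A+M,d)\le E(v,z;Q)+\kappa$. Now take the infimum over competitors and decompositions.

(iv) A competitor $v$ in \eqref{hcell} has $D^sv(Q_\eta)=Dv(Q_\eta)=\lambda\otimes\eta$. So Jensen's inequality gives $\Psi(v;Q_\eta)\ge\Phi(\lambda\otimes\eta)$.

Conversely, take $s_n$ and $\kappa$ as above with $M=\lambda\otimes\eta$. For $0<\delta<1$ let
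\[
R:=\{|x\cdot\eta|<\delta/2,\ |x\cdot\eta^\perp|<(1-\delta)/2\}.
\]
Define a competitor by $v_n:=\lambda/2+s_n/\delta$ in $R$ and $v_n:=\gamma_{\lambda,\eta}$ in $Q_\eta\setminus R$. In $R$ it converges uniformly to $(\frac12+x\cdot\eta/\delta)\lambda$, which matches $\gamma_{\lambda,\eta}$ on the two sides orthogonal to $\eta$. The other jumps outside $R$ have total length at most $3\delta$ and size at most $|\lambda|+o(1)$. Since $|R|\le\delta$, \eqref{stair} gives $h_{2d}(\lambda,\eta)\le\kappa+3c|\lambda|\delta$. Let $\delta\to0$ and take the infimum over decompositions.
\end{proof}

By (i), (iii), and $(H_1)$, the function $W_{2d}$ is continuous and
\begin{equation}\label{growth}
W_{2d}(A,d)\le W(0|d)+\Phi(A)\le C(1+|A|+|d|^p).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
We show that, for all $u\in BV(\omega)$ and $d\in L^p(\omega;\R^3)$,
\begin{equation}\label{J}
\cF_{2d}(u,d)=J:=\int_\omega W_{2d}(\nabla u,d)\de x+\Phi(D^su)(\omega).
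\end{equation}
For $u\in SBV(\omega)$ this is the theorem, by Proposition \ref{dens}(iv). Note that $J<\infty$ by \eqref{growth}.

\step{1}{Upper bound -- in the plane}
We construct $(v_k,z_k)\in SBV(\omega)\times L^p(\omega)$ with
\begin{equation}\label{planar}
v_k\to u\text{ in }L^1,\qquad z_k\wto d\text{ in }L^p,\qquad\limsup_kE(v_k,z_k;\omega)\le J .
\end{equation}

Let $\delta=1/k$ and take $w$ from Lemma \ref{smooth}. Tile $\omega$ by a locally finite family of squares $P_i=x_i+r_iQ\Subset\omega$ such that $r_i\le\delta$ and $|\nabla w-A_i|\le\delta$ on $P_i$, where $A_i:=\nabla w(x_i)$. For this it suffices to subdivide each square of a Whitney decomposition finitely many times. The affine maps $a_i(x):=w(x_i)+A_i(x-x_i)$ satisfy $|w-a_i|\le\delta r_i$ on $\overline{P_i}$.

Put $d_i:=\mean{d}{P_i}$ and choose a competitor for $W_{2d}(A_i,d_i)$ that is optimal up to $\delta$. Cut $P_i$ into equal squares and put on each a copy of this competitor with trace $a_i$. This defines $(v_k,z_k)$ on $\omega$. If the cut is fine enough, then $\|v_k-a_i\|_{L^1(P_i)}\le\delta|P_i|$, and so $\|v_k-u\|_{L^1(\omega)}\le C\delta$.

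The jump of $v_k$ between $P_i$ and $P_j$ is at most $|a_i-w|+|w-a_j|$. Together these jumps cost at most $c\sum_i4r_i\cdot\delta r_i=4c\delta|\omega|$. Using Proposition \ref{dens}(i) with Jensen's inequality, and then Proposition \ref{dens}(iii), we get
\begin{align*}
E(v_k,z_k;\omega)&\le\sum_i|P_i|\,W_{2d}(A_i,d_i)+C\delta\le\sum_i\int_{P_i}W_{2d}(A_i,d)\de x+C\delta\\
&\le\int_\omega\big(W_{2d}(\nabla u,d)+\Phi(\nabla w-\nabla u)\big)\de x+C\delta\le J+C\delta .
\end{align*}
By construction $v_k\in SBV_{\rm loc}(\omega)$. The lower bounds in $(H_1)$ and $(H_2)$ now show that $v_k\in SBV(\omega)$ and that $\{z_k\}$ is bounded in $L^p$. Since $z_k-d$ has mean zero on each $P_i$ and $r_i\le 1/k$, testing with Lipschitz functions gives $z_k\wto d$. This proves \eqref{planar}.

\step{2}{Upper bound -- in the film}
By $(H_1)$, the bulk energy is continuous under perturbations of its argument that are small in $L^p$. So we may assume that $z_k\in C_c^\infty(\omega)$ in \eqref{planar}. The function $U_{k,\eps}:=v_k+\eps x_3z_k$ has jump set $S(v_k)\times I$, whose normal is orthogonal to $e_3$, and
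\[
F_\eps(U_{k,\eps})=\int_\Omega W(\nabla v_k+\eps x_3\nabla z_k\,|\,z_k)\de x+\Psi(v_k;\omega)\to E(v_k,z_k;\omega)\quad\text{as }\eps\to0 .
\]
If $k(n)\to\infty$ slowly enough, then $U_n:=U_{k(n),\eps_n}$ satisfies \eqref{adm} and $\limsup_nF_{\eps_n}(U_n)\le J$.

\step{3}{Lower bound -- bulk}
Let $\{U_n\}$ satisfy \eqref{adm} with $L:=\liminf_nF_{\eps_n}(U_n)<\infty$. Put
\[
z_n^t:=\frac{\nabla_3U_n(\cdot,t)}{\eps_n},\qquad d_n:=\int_Iz_n^t\de t,\qquad\mu_n(V):=\int_IE(U_n^t,z_n^t;V)\de t .
\]
By Lemma \ref{slice}, $\mu_n(\omega)=F_{\eps_n}(U_n)$. Along a subsequence, $\mu_n(\omega)\to L$ and $\mu_n$ converges weakly* to a measure $\mu$ with $\mu(\omega)\le L$. So it suffices to prove
\begin{equation}\label{lower}
\frac{\mathrm d\mu}{\mathrm d\cL^2}\ge W_{2d}(\nabla u,d)\quad\text{a.e.},\qquad\qquad\mu^s\ge\Phi(D^su).
\end{equation}

Write $P_r:=x_0+rQ$. Almost every $x_0$ is a Lebesgue point of $d$ at which $u$ satisfies \eqref{CZ} and $r^{-2}\mu(\overline{P_r})\to\frac{\mathrm d\mu}{\mathrm d\cL^2}(x_0)$. Fix such a point, let $a$ be the affine map in \eqref{CZ}, and put $A:=\nabla u(x_0)$.

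Apply Proposition \ref{dens}(ii) to $(U_n^t,z_n^t)$ on $P_r$, and integrate over $t\in I$ and $r\in(0,\rho)$, with $\rho$ small. Jensen's inequality in $t$ gives
\begin{equation}\label{key}
\int_0^\rho r^2\,W_{2d}(A,\mean{d_n}{P_r})\de r\le\int_0^\rho\mu_n(P_r)\de r+2c\int_{P_\rho\times I}|U_n-a|\de x .
\end{equation}
We have $\mean{d_n}{P_r}\to\mean{d}{P_r}$ and $\limsup_n\mu_n(P_r)\le\mu(\overline{P_r})$. Fatou's lemma, applied on both sides, yields
\[
\int_0^\rho r^2\,W_{2d}(A,\mean{d}{P_r})\de r\le\int_0^\rho\mu(\overline{P_r})\de r+2c\int_{P_\rho}|u-a|\de x .
\]
The last term is $o(\rho^3)$. Dividing by $\rho^3/3$ and letting $\rho\to0$, we obtain the first inequality in \eqref{lower}.

\step{4}{Lower bound -- surface}
By $(H_1)$, along a further subsequence $\int_I\nabla_\alpha U_n\de x_3$ converges weakly in $L^p(\omega)$ to some $H$. Let $\ell\le\Phi$ be a linear form. Since $\ell(\lambda\otimes\eta)\le\psi(\lambda,\eta)$, we have the inequality of measures
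\begin{equation}\label{linear}
\ell(DU_n^t)\le\ell(\nabla U_n^t)\,\cL^2+E(U_n^t,z_n^t;\cdot).
\end{equation}
Integrate in $t$ and let $n\to\infty$ in the sense of distributions. The result is $\ell(Du)\le\ell(H)\cL^2+\mu$, and taking singular parts gives $\ell(D^su)\le\mu^s$. Now pass to densities with respect to $|D^su|$ and take the supremum over countably many $\ell$. This proves the second inequality in \eqref{lower}.
\end{proof}

\subsection{Structured deformations}\label{sec:SD}

The remaining formulas follow by running the same proof with other densities. Proposition \ref{dens} uses only that the bulk density is continuous and nonnegative, and that $\psi$ satisfies $(H_2)$--$(H_4)$. In Steps 1--4, hypothesis $(H_1)$ served only to ensure that
\begin{itemize}
\item[(a)] $J<\infty$;
\item[(b)] a bound on the energy bounds $\nabla v$ in $L^1$ and $z$ in $L^p$;
\item[(c)] the bulk energy is upper semicontinuous under perturbations tending to zero in $L^p$ (Step 2);
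\item[(d)] $\{\nabla_\alpha U_n\}$ is bounded in $L^p$ (Step 4).
\end{itemize}

The second relaxation on either path has a density that depends on $x$ through a given field. To handle this, consider functions $f\ge0$ such that, for every $\tau\in(0,1)$, there is $C_\tau$ with
\begin{equation}\label{P}
f(X)\le(1+\tau)f(Y)+\tau+C_\tau|X-Y|^p\qquad\text{for all }X,Y .
\end{equation}
Such an $f$ is continuous, grows at most like $|X|^p$, and satisfies (c). By $(H_1)$ and Young's inequality, $W$ satisfies \eqref{P}. So does $W_{2d}$: add a linear map to $v$ and a constant to $z$ in \eqref{Wcell}.

\begin{lemma}\label{param}
Let $f$ satisfy \eqref{P} and let $\theta\in L^p(\omega)$. Suppose that the bulk density $f(\cdot,\theta(x))$ satisfies \textup{(a)} and \textup{(b)}, where the cell formula at $x$ is computed with $\theta$ frozen at $\theta(x)$. Then the conclusions of Steps 1 and 3 hold for this density.
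\end{lemma}

\begin{proof}
The cell formula inherits \eqref{P} in the variable $\theta$, uniformly in the others. Run Step 1 with $\theta$ replaced by $\theta_k:=\sum_i\mean{\theta}{P_i}\chi_{P_i}$, which is constant on each square and tends to $\theta$ in $L^p$. Use \eqref{P} on both sides of the energy estimate to return to $\theta$. This gives $\limsup_kE(v_k,z_k;\omega)\le(1+\tau)^2J+3\tau|\omega|$ for every $\tau$.

In Step 3, require also that $\int_{P_r}|\theta-\theta(x_0)|^p=o(r^2)$, and apply Proposition \ref{dens}(ii) to $f(\cdot,\theta(x_0))$. By \eqref{P}, inequality \eqref{key} holds with $\mu_n(P_r)$ replaced by
\[
(1+\tau)\mu_n(P_r)+\tau r^2+C_\tau\int_{P_r}|\theta-\theta(x_0)|^p\de x .
\]
Let $n\to\infty$, then $\rho\to0$, and finally $\tau\to0$.
\end{proof}

Now let $N\in\{2,3\}$ and $Q=I^N$. Let $\psi$ be any continuous surface density on $\R^3\times\mathbb S^{N-1}$ satisfying $(H_2)$--$(H_4)$, and form $\Psi$ and $\Phi$ from it as before. Write $\mathsf R\psi$ for the right-hand side of \eqref{hcell}. For a bulk density $f$ on $\R^{3\times N}$, set
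\begin{multline*}
\mathsf S[f,\psi](A,B):=\inf\Big\{\int_Qf(\nabla v)\de x+\Psi(v;Q):\\
v\in SBV(Q),\ v|_{\partial Q}=Ax,\ \nabla v\in L^p(Q),\ \int_Q\nabla v\de x=B\Big\}.
\end{multline*}

\begin{proposition}\label{SD}
Let $O\subset\R^N$ be bounded and open, let $f$ satisfy \eqref{P}, and let $\theta\in L^p(O)$, $g\in SBV(O)$, and $G\in L^p(O;\R^{3\times N})$. The infimum of
\[
\liminf_n\Big(\int_Of(\nabla v_n,\theta)\de x+\Psi(v_n;O)\Big)
\]
over all $v_n\in SBV(O)$ with $v_n\to g$ in $L^1$ and $\nabla v_n\wto G$ in $L^p$ equals
\[
\int_O\mathsf S[f(\cdot,\theta(x)),\psi](\nabla g,G)\de x+\int_{S(g)}\mathsf R\psi([g],\nu(g))\de\cH^{N-1}.
\]
\end{proposition}

\begin{proof}
In Section \ref{sec:DR}, allow only pairs with $z=\nabla v$, and let $G$ play the role of $d$. Then \eqref{Wcell} becomes $\mathsf S$. The competitor $v(x)=Ax+2^N\chi_{Q/2}(x)(B-A)x$ bounds it by $C(1+|A|^p+|B|^p+|\theta|^p)$. This supplies the local bound needed in Proposition \ref{dens}(i).

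Copying, gluing, and adding a staircase all preserve the relation $z=\nabla v$. So does the extension in Proposition \ref{dens}(ii), if the constant is taken to be $A$. Thus Proposition \ref{dens} holds for each frozen $\theta$, and its part (iii) gives (a). For $N=3$, squares and rectangles become cubes and boxes, and only dimensional constants and exponents change.

Suppose first that $f(A,\theta)\ge\beta|A|^p$ for some $\beta>0$, so that (b) holds. Step 1, in the form of Lemma \ref{param}, gives the upper bound. Steps 3 and 4, without the integration in $t$, give the lower bound. The lower bound does not need $\beta>0$, because $\{\nabla v_n\}$ is bounded in $L^p$ by assumption.

For general $f$, apply the upper bound to $f+\beta|A|^p$. All competitors have gradient in $L^p$, so the cell formulas decrease to that of $f$ as $\beta\downarrow0$. Dominated convergence concludes the proof.
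\end{proof}

Let $\cF_{2d,SD}(g,G,d)$ be the infimum in Proposition \ref{SD} for $O=\omega$, $f=W_{2d}$, $\theta=d$, and $\psi=h_{2d}$. These data are admissible by \eqref{P} for $W_{2d}$ and by Proposition \ref{dens}(iv). We have therefore proved the following.

\begin{theorem}[{\cite[Theorem 3.5]{CMMO}}]\label{left}
For $g\in SBV(\omega)$, $G\in L^p(\omega;\R^{3\times2})$, and $d\in L^p(\omega;\R^3)$,
\[
\cF_{2d,SD}(g,G,d)=\int_\omega W_{2d,SD}(\nabla g,G,d)\de x+\int_{S(g)}h_{2d,SD}([g],\nu(g))\de\cH^1,
\]
where $W_{2d,SD}(A,B,d):=\mathsf S[W_{2d}(\cdot,d),h_{2d}](A,B)$ and $h_{2d,SD}:=\mathsf Rh_{2d}$.
\end{theorem}

\begin{remark}
The statement in \cite{CMMO} allows $G\in L^1$, but it has to be read with $G\in L^p$. If $G\in L^1\setminus L^p$, no sequence converges weakly to $G$ in $L^p$, so the left-hand side is $+\infty$. The right-hand side is finite, because Proposition \ref{dens}(iii) and \eqref{growth} give
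\begin{equation}\label{leftgrowth}
W_{2d,SD}(A,B,d)\le W_{2d}(B,d)+C|A-B|\le C(1+|A|+|B|+|d|^p).
\end{equation}
\end{remark}

\section{The right-hand path}\label{sec:right}

\subsection{Structured deformations}

For $A,B\in\R^{3\times2}$ and $z\in\R^3$, put
\[
W_{SD}((A|z),B):=\mathsf S[W,h]\big((A|z),(B|z)\big),\qquad h_{SD}:=\mathsf Rh .
\]
Let $\Phi_3$ be the envelope \eqref{Phi} of $h$ on $\R^{3\times3}$, and let $\Theta(M):=\Phi_3(M|0)\ge c^{-1}|M|$. Then $h_{SD}(\lambda,\nu)=\Phi_3(\lambda\otimes\nu)$ by Proposition \ref{dens}(iv), and
\begin{equation}\label{SDbounds}
c^{-1}|(B|z)|^p+\Theta(A-B)\le W_{SD}((A|z),B)\le W(B|z)+\Theta(A-B).
\end{equation}
The lower bound is Jensen's inequality, since every competitor has $D^sv(Q)=(A-B\,|\,0)$. The upper bound is Proposition \ref{dens}(iii).

Moreover, $\mathsf S[W,h]$ satisfies \eqref{P}, and hence so does $W_{SD}$. Indeed, adding a linear map to a competitor shifts both arguments equally, at the cost allowed by \eqref{P} for $W$. A further shift $M$ of the first argument costs at most $\Phi_3(M)\le\tau+C_\tau|M|^p$.

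Let $g\in SBV(O)$ and $G\in L^1(O;\R^{3\times2})$, where $O=\omega\times\eps I$. Let $\cF_{SD}(g,G)$ be the infimum in Proposition \ref{SD} for $f=W$ and $\psi=h$, with $(G|\nabla_3g)$ as the weak limit of the gradients.

\begin{theorem}[{\cite{CF}, \cite[Theorem 4.1]{CMMO}}]
For these $g$ and $G$,
\[
\cF_{SD}(g,G)=\int_OW_{SD}(\nabla g,G)\de x+\int_{S(g)}h_{SD}([g],\nu(g))\de\cH^2 .
\]
\end{theorem}

\begin{proof}
If $(G|\nabla_3g)\in L^p$, this is Proposition \ref{SD}. Otherwise there is no admissible sequence, and the right-hand side is infinite by \eqref{SDbounds}.
\end{proof}

\subsection{Dimension reduction}

Define $\cF_{SD,2d}(g,G,d)$ in the same way as $\cF_{2d}(g,d)$, with $W_{SD}(\cdot,G(x_\alpha))$ and $h_{SD}$ in place of $W$ and $h$. Define $W_{SD,2d}(A,B,d)$ and $h_{SD,2d}$ by \eqref{Wcell} and \eqref{hcell}, with $W_{SD}(\cdot,B)$ and $h_{SD}$ in place of $W$ and $h$.

\begin{theorem}[{\cite[Theorem 4.3]{CMMO}}]
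For $g\in SBV(\omega)$, $G\in L^1(\omega;\R^{3\times2})$, and $d\in L^p(\omega;\R^3)$,
\[
\cF_{SD,2d}(g,G,d)=\int_\omega W_{SD,2d}(\nabla g,G,d)\de x+\int_{S(g)}h_{SD,2d}([g],\nu(g))\de\cH^1 .
\]
\end{theorem}

\begin{proof}
If $G\notin L^p$, both sides are infinite by \eqref{SDbounds}. Let $G\in L^p$. Then \eqref{SDbounds} gives (a) and (b), and \eqref{P} gives (c). So Steps 1--3 apply, by Lemma \ref{param} with $\theta=G$.

The planar surface density is now $\Theta(\lambda\otimes\eta)$. Since $\Theta$ is subadditive, the envelope \eqref{Phi} of this density agrees with $\Theta$ on tensor products. As $g\in SBV$, it remains to prove $\mu^s\ge\Theta(D^sg)$. For a linear form $\ell\le\Theta$, \eqref{SDbounds} gives $\ell(A)\le\ell(B)+W_{SD}((A|z),B)$. Hence \eqref{linear} holds with $\ell(G)$ in place of $\ell(\nabla U_n^t)$. Step 4 then applies with $H=G$, and (d) is not needed.
\end{proof}

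\section{Comparison of the two paths}\label{sec:comp}

By \eqref{SDbounds}, $W_{SD,2d}(A,B,d)\ge c^{-1}|B|^p$. By \eqref{leftgrowth}, $W_{2d,SD}$ grows at most linearly in $B$. So under $(H_1)$--$(H_4)$, for fixed $A$ and $d$,
\[
W_{2d,SD}(A,B,d)<W_{SD,2d}(A,B,d)\qquad\text{whenever $|B|$ is large enough.}
\]
In particular, the two doubly relaxed functionals are different. This is consistent with their equality in \cite[Proposition 5.1]{CMMO}, where $W=0$ and $(H_1)$ fails.

\section{Conclusions}

Once the convex function $\Phi$ is introduced, Theorem \ref{main} follows from one gluing construction and the two inequalities \eqref{key} and \eqref{linear}. Jump and Cantor parts are treated alike, which is why \eqref{J} holds on all of $BV(\omega)$. The argument depends on the homogeneity and subadditivity of the surface density. It does not cover cohesive densities such as those of \cite{DF}.

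\begin{thebibliography}{99}

\bibitem{Al} {\sc G. Alberti}: \emph{A Lusin type theorem for gradients}. J. Funct. Anal. \textbf{100} (1991), 110--118.

\bibitem{AFP} {\sc L. Ambrosio, N. Fusco, and D. Pallara}: \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{AMT} {\sc L. Ambrosio, S. Mortola, and V. M. Tortorelli}: \emph{Functionals with linear growth defined on vector valued $BV$ functions}. J. Math. Pures Appl. \textbf{70} (1991), 269--323.

\bibitem{Bab} {\sc J.-F. Babadjian}: \emph{Lower semicontinuity of quasiconvex bulk energies in $SBV$ and integral representation in dimension reduction}. arXiv:math/0612198.

\bibitem{BZZ} {\sc J.-F. Babadjian, E. Zappale, and H. Zorgati}: \emph{Dimensional reduction for energies with linear growth involving the bending moment}. arXiv:0711.0591.

\bibitem{BMZ} {\sc A. C. Barroso, J. Matias, and E. Zappale}: \emph{A global method for relaxation for multi-levelled structured deformations}. arXiv:2309.09307.

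\bibitem{BFM98} {\sc G. Bouchitt\'e, I. Fonseca, and L. Mascarenhas}: \emph{A global method for relaxation}. Arch. Rational Mech. Anal. \textbf{145} (1998), 51--98.

\bibitem{BFM03} {\sc G. Bouchitt\'e, I. Fonseca, and L. Mascarenhas}: \emph{Bending moment in membrane theory}. J. Elasticity \textbf{73} (2003), 75--99.

\bibitem{BC} {\sc A. Braides and A. Coscia}: \emph{The interaction between bulk energy and surface energy in multiple integrals}. Proc. Roy. Soc. Edinburgh Sect. A \textbf{124} (1994), 737--756.

\bibitem{BF} {\sc A. Braides and I. Fonseca}: \emph{Brittle thin films}. Appl. Math. Optim. \textbf{44} (2001), 299--323.

\bibitem{CMMO} {\sc G. Carita, J. Matias, M. Morandotti, and D. R. Owen}: \emph{Dimension reduction in the context of structured deformations}. J. Elasticity \textbf{133} (2018), 1--35. Statements are numbered as in arXiv:1709.02869.

\bibitem{CF} {\sc R. Choksi and I. Fonseca}: \emph{Bulk and interfacial energy densities for structured deformations of continua}. Arch. Rational Mech. Anal. \textbf{138} (1997), 37--103.

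\bibitem{DZ} {\sc L. D'Elia and E. Zappale}: \emph{Towards a unified treatment of structured deformations theories}. arXiv:2611.30539.

\bibitem{DPO} {\sc G. Del Piero and D. R. Owen}: \emph{Structured deformations of continua}. Arch. Rational Mech. Anal. \textbf{124} (1993), 99--155.

\bibitem{DF} {\sc D. Donati and M. Friedrich}: \emph{Structured deformations for energies with general surface terms}. arXiv:2606.10556.

\bibitem{FM} {\sc I. Fonseca and S. M\"uller}: \emph{Quasi-convex integrands and lower semicontinuity in $L^1$}. SIAM J. Math. Anal. \textbf{23} (1992), 1081--1098.

\bibitem{KKMZ} {\sc S. Kr\"omer, M. Kru\v z\'ik, M. Morandotti, and E. Zappale}: \emph{Measure-valued structured deformations}. J. Nonlinear Sci. \textbf{34} (2024), article 100.

\bibitem{LDR} {\sc H. Le Dret and A. Raoult}: \emph{The nonlinear membrane model as variational limit of nonlinear three-dimensional elasticity}. J. Math. Pures Appl. \textbf{74} (1995), 549--578.

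\bibitem{S} {\sc M. \v Silhav\'y}: \emph{The general form of the relaxation of a purely interfacial energy for structured deformations}. Math. Mech. Complex Syst. \textbf{5} (2017), 191--215.

\end{thebibliography}
\end{document}
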